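\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bGa}{\boldsymbol\Gamma}\newcommand{\bSi}{\boldsymbol\Sigma}
\newcommand{\bx}{\boldsymbol x}\newcommand{\um}{\underline m}
\newcommand{\E}{\mathbb E}\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}\newcommand{\cO}{\mathcal O}
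\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the CLT for LSS of sample covariance matrices
with unbounded dispersions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When dimension and sample size grow proportionally, Liu, Bai, Hu and Song stated a
central limit theorem (CLT) for linear spectral statistics (LSS) of a sample
covariance matrix whose population has $M$ divergent eigenvalues. We deduce it from
the classical CLT for bounded populations by one determinant identity and
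second-moment estimates. No limit theorem for spiked eigenvalues is used, and the
spikes need not be separated. For bounded $M$, the range of the journal version, we
obtain the theorem with its original centering. The claim of the preprint that every
$M=o(n)$ is allowed is false. With a corrected centering, the same proof covers
$M=o(n^{1/3})$ for polynomial, logarithmic and similar kernel functions, and this
rate is sharp.
\end{abstract}

\section{Introduction}

Many test statistics of multivariate analysis are sums $\sum_jf(\lambda_j)$ over the
eigenvalues of a sample covariance matrix $\bB=\frac1n\bT\bX\bX^*\bT^*$. Here $\bX$
is $p\times n$ with independent standardized entries, and $\bSi=\bT\bT^*$ is the
population covariance matrix. If $p/n\to c>0$ and $\|\bSi\|$ is bounded, Bai and
Silverstein \cite{BS04} proved that these linear spectral statistics have Gaussian
fluctuations. Their moment conditions were relaxed in \cite{PZ,ZBY,NY}.

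In factor models and in signal detection some eigenvalues of $\bSi$ diverge. The
corresponding sample eigenvalues were studied in \cite{CHP,Dia}, and LSS with
polynomial kernels in \cite{Yin}. Liu, Bai, Hu and Song \cite[Theorem 3.1]{LBHS}
stated a CLT for general kernels and $M=o(n)$ divergent spikes. The later versions
\cite{LHBS22,LHBS23} take $M$ fixed, and \cite{LHBS23} also takes the entries
i.i.d. The argument of these papers has three parts. The spiked eigenvalues are
treated by a delta method and the CLT of Jiang and Bai \cite{JB}, which rests on a
generalized four moment theorem. The remaining eigenvalues are compared with those of
a submatrix by block inversion. Finally the two groups are shown to be asymptotically
independent, a question also studied in \cite{LHY,ZZPZ}.

This paper gives a more direct proof. Let $\bB_0$ be the sample covariance matrix
obtained by setting the spikes to zero. We show that, up to a constant and a
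negligible error,
\begin{equation}\label{idea}
\tr f(\bB)\approx\tr f(\bB_0)+\frac1n\sum_{k=1}^n\bx_k^*\bA_f\bx_k ,
\end{equation}
where the $\bx_k$ are the columns of $\bX$ and $\bA_f$ is deterministic.
\begin{itemize}
\item The argument principle for $\det(\bB-z)/\det(\bB_0-z)$ gives \eqref{idea}. The
same formula handles the bulk and the spikes, and the law of an individual eigenvalue
is never needed.
\item The last term of \eqref{idea} is a sum of independent variables. So Lindeberg's
theorem replaces \cite{JB}, and asymptotic independence follows from a telescoping
product.
\item Resolvents are estimated only in $L^2$ and only off the real axis. This requires
neither truncation nor large deviation bounds.
\end{itemize}
The only fluctuation theorem for random matrices that we quote is the CLT for bounded
populations \cite{BS04,ZBY}, which is the case $M=0$.

The statement printed in \cite{LBHS} cannot be proved word for word. It has a
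counterexample for every sequence $M\to\infty$ with $M=o(n)$. For entries that are not
identically distributed it also needs a Lindeberg condition in the spiked directions.
Theorem \ref{thm} includes the necessary repairs. For bounded $M$ and i.i.d.\ entries
neither repair is needed.

The tools have earlier sources. Reduction to an $M\times M$ determinant is the usual
approach to outliers \cite{BY08,BGN}, and the effect of bounded spikes on the centering
was computed in \cite{WSY}. Lemma \ref{res} uses the leave-one-out method of \cite{SB},
a variance bound of the kind used in \cite{Shc}, and the stability argument of
\cite{HT}. For related estimates in Frobenius norm see \cite{Cho}. The polynomial
multiplier at the end of its proof is a classical device of complex analysis.

Section 2 fixes the notation and assumptions, and Section 3 states the theorem. Section
4 contains the counterexamples. The proof is in Section 5.

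\section{Notations and assumptions}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms,
$F^{\bA}$ for the empirical spectral distribution of $\bA$, and
$\|\zeta\|_2=(\E|\zeta|^2)^{1/2}$. Constants $C$ do not depend on $n$, and $n$ is
always large. Take a singular value decomposition of the $p\times p$ matrix $\bT$,
\[
\bT=\bV\begin{pmatrix}\bD_1^{1/2}&0\\0&\bD_2^{1/2}\end{pmatrix}(\bU_1,\bU_2)^*,
\qquad \bD_1=\diag(\alpha_1,\dots,\alpha_M),
\]
where the spikes $\alpha_1\ge\dots\ge\alpha_M$ are listed with multiplicity. Put
\[
\bS=\tfrac1n\bX\bX^*,\qquad \bB=\bT\bS\bT^*,\qquad
\bGa=\bU_2\bD_2\bU_2^*,\qquad \bB_0=\bGa^{1/2}\bS\bGa^{1/2}.
\]
The eigenvalues of $\bB$ and $\bB_0$ are $\lambda_j$ and $\lambda_j^0$. The latter
consist of $M$ zeros and the eigenvalues of $\bS_{22}=\bU_2^*\bB_0\bU_2$.

Let $c_n=p/n$ and $H_n=F^{\bGa}$, and let $F^{c_n,H_n}$ be the Mar\v cenko--Pastur law
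with these parameters. The Stieltjes transform $\um_n(z)$ of
$(1-c_n)\delta_0+c_nF^{c_n,H_n}$ is, for $z\in\mathbb C^+$, the unique solution in
$\mathbb C^+$ of
\begin{equation}\label{MP}
z=\phi_n(-1/\um_n),\qquad \phi_n(x)=x+\frac xn\tr\bGa(x-\bGa)^{-1};
\end{equation}
see \cite{SB}. We define $\um$ in the same way from the limits $c,H$. Zero eigenvalues
of $\bGa$ do not contribute to \eqref{MP}. Hence
$pF^{c_n,H_n}=M\delta_0+(p-M)F^{c_{nM},H_{2n}}$, where $c_{nM}=(p-M)/n$ and
$H_{2n}=F^{\bD_2}$. For a kernel function $f$ set
\[
\phi_j=\phi_n(\alpha_j),\quad w_j(f)=\phi_jf'(\phi_j),\quad
\bA_f=\bU_1\diag(w_j(f))\bU_1^*,\quad
\rho(f)=\Big(1+\frac{\|\bA_f\|_F^2}{n}\Big)^{-1/2}.
\]
Assumptions 1--6 correspond to those of \cite{LBHS}.

\begin{assumption}
The $x_{ik}$ are independent with $\E x_{ik}=0$ and $\E|x_{ik}|^2=1$. The moments
$\E x_{ik}^2$ and $\E|x_{ik}|^4<\infty$ are common to all entries, and for every $\eta>0$
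\[
\frac1{np}\sum_{i,k}\E|x_{ik}|^4\one\{|x_{ik}|\ge\eta\sqrt n\}\to0 .
\]
We put $\alpha_x=|\E x_{11}^2|^2$ and $\beta_x=\E|x_{11}|^4-\alpha_x-2$.
\end{assumption}
\begin{assumption}
$c_n\to c\in(0,\infty)$.
\end{assumption}
\begin{assumption}
$\bT$ is deterministic, $\alpha_M\to\infty$, $\|\bD_2\|$ is bounded, $H_n\to H$ weakly,
and $M=o(n)$.
\end{assumption}
\begin{assumption}
$\bT$ is real or $\alpha_x=0$.
\end{assumption}
\begin{assumption}
$\bT^*\bT$ is diagonal or $\beta_x=0$.
\end{assumption}
\begin{assumption}
The real-valued kernels $f_1,\dots,f_h$ extend analytically to a neighbourhood of a
compact set $\cK\subset[0,\infty)$ that carries the bulk. They are differentiable for
large $x$, and $f_l'(x_n)/f_l'(y_n)\to1$ whenever $x_n,y_n\to\infty$ and $x_n/y_n\to1$.
\end{assumption}

\begin{remark}
We say that $\cK$ carries the bulk if it contains the support of $F^{c,H}$, and each of
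its neighbourhoods contains the support of $F^{c_{nM},H_{2n}}$ for large $n$ and the
spectrum of $\bS_{22}$ with probability tending to one. This is implicit in
\cite{LBHS}, where Cauchy's formula is applied to these objects. For i.i.d.\ entries
the Bai--Yin theorem \cite{BY93} shows that one can take the interval used in
\cite{BS04,ZBY},
\[
\big[\one\{c<1\}(1-\sqrt c)^2\liminf\lambda_{\min}(\bD_2),\
(1+\sqrt c)^2\limsup\|\bD_2\|\big].
\]
\end{remark}

\begin{assumption}\label{lind}
For each $l$, the variables $\xi_k=\rho(f_l)(\bx_k^*\bA_{f_l}\bx_k-\tr\bA_{f_l})/n$
satisfy $\sum_k\E\xi_k^2\one\{|\xi_k|>\varepsilon\}\to0$ for every $\varepsilon>0$.
\end{assumption}

\begin{remark}
Assumption \ref{lind} is automatic if the entries have one fixed law, and more generally
if the $|x_{ik}|^4$ are uniformly integrable. Indeed, let
$\zeta=\bx_k^*\bA\bx_k-\tr\bA$ with $\|\bA\|_F\le1$. Truncate the entries at a large
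constant and restandardize them. This changes $\zeta$ by a uniformly small amount in
$L^2$, and the new form is bounded in $L^4$ \cite[Lemma B.26]{BS10}. So the $|\zeta|^2$
are uniformly integrable, and $|\xi_k|\le|\zeta|/\sqrt n$ for one such $\zeta$.
\end{remark}

\section{Main Results}

Let $\cO\supset\cK$ be a finite union of open rectangles, symmetric about the real axis
and with disjoint closures, such that the $f_l$ are analytic near $\overline\cO$. If
$0\notin\cK$, which forces $c<1$, we require $0\notin\overline\cO$. With
$\cC=\partial\cO$, define
\begin{gather*}
\kappa_n(f)=\sum_{j=1}^M\frac1{2\pi i}\oint_\cC f(z)
\frac{\um_n'(z)}{\um_n(z)+1/\alpha_j}\,dz,\\
Y_n(f)=\rho(f)\Big[\sum_{j=1}^pf(\lambda_j)-p\int_\cO f\,dF^{c_n,H_n}
-\sum_{j=1}^Mf(\phi_j)-\kappa_n(f)\Big].
\end{gather*}
Restricting the integral to $\cO$ only removes the $M$ artificial zeros when
$0\notin\cK$, as is necessary for $f=\log$. The mean and covariance of the bounded
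theory are
\begin{align*}
\mu(f)={}&-\frac1{2\pi i}\oint_\cC f(z)\frac{I_3(z)}{1-I_2(z)}
\Big(\frac{\alpha_x}{1-\alpha_xI_2(z)}+\beta_x\Big)dz,\qquad
I_d=c\int\frac{\um^dt^2\,dH(t)}{(1+t\um)^d},\\
\sigma(f,g)={}&-\frac1{4\pi^2}\oint_{\cC_1}\oint_{\cC_2}f(z_1)g(z_2)
\Big[\frac{\um_1'\um_2'}{(\um_1-\um_2)^2}
-\frac{\partial^2\log(1-a(z_1,z_2))}{\partial z_1\partial z_2}\\
&\hspace{42mm}+c\beta_x\int\frac{t^2\um_1'\um_2'\,dH(t)}{(1+t\um_1)^2(1+t\um_2)^2}
\Big]dz_1dz_2 .
\end{align*}
Here $\cC_1=\cC$, $\cC_2$ is a slightly smaller copy of $\cC$, $\um_1=\um(z_1)$,
$\um_2=\um(z_2)$, and
$a(z_1,z_2)=\alpha_x\big(1+\um_1\um_2(z_1-z_2)/(\um_2-\um_1)\big)$.

\begin{thm}\label{thm}
Let Assumptions 1--7 hold. Suppose that either
\begin{itemize}
\item[(a)] $M$ is bounded, or
\item[(b)] $M^3/n\to0$, and there is $\delta\in(0,1/2]$ such that, for all large $x$,
each $f_l$ is analytic on the disc $|z-x|\le\delta x$ and satisfies
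$|f_l'(z)|\le C|f_l'(x)|$ there.
\end{itemize}
Then $(Y_n(f_1),\dots,Y_n(f_h))$ is asymptotically Gaussian with means
$\rho(f_l)\mu(f_l)$ and covariances
\begin{equation}\label{cov}
\rho(f_s)\rho(f_t)\Big[\frac{1+\alpha_x+\beta_x}{n}\sum_{j=1}^Mw_j(f_s)w_j(f_t)
+\sigma(f_s,f_t)\Big].
\end{equation}
That is, it converges weakly to the corresponding Gaussian vector along every
subsequence on which these bounded quantities converge. Moreover,
\begin{equation}\label{kappa}
\kappa_n(f_l)=\frac M{2\pi i}\oint_\cC f_l(z)\frac{\um'(z)}{\um(z)}\,dz
+O\Big(\sum_{j=1}^M\frac1{\alpha_j}+M\sup_\cC|\um_n-\um|\Big),
\end{equation}
and in case (a) the error term tends to zero.
\end{thm}

\begin{remark}
Case (a) with \eqref{kappa} is Theorem 3.1 of \cite{LBHS} for bounded $M$. There $\rho$
is defined without multiplicities, which changes it by a bounded factor. A spike of
multiplicity $m_k$ enters the variance there through a constant $\sigma_k^2$, and
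$\sigma_k^2=m_k(1+\alpha_x+\beta_x)+o(1)$. Indeed, in the notation of \cite{LBHS},
$q=\alpha_x$, both $\theta_k$ and $\nu_k$ tend to $1$, and the terms $\pi_x$ add up to
$m_k\beta_x$ by Assumption 5. We have also corrected the printed sign of the term
$\log(1-a)$. For $\alpha_x=1$ this term must double the first one, as in \cite{BS04}
and in formula (2.9) of the arXiv version of \cite{ZBY}.
\end{remark}

\begin{remark}
The condition on the kernels in (b) holds for polynomials, real powers, $\log x$ and
$x-\log x-1$. In this case too, the centering of \cite{LBHS} is valid whenever
$\rho(f_l)$ times the error in \eqref{kappa} tends to zero.
\end{remark}

\section{Examples}

The following examples account for the differences between Theorem \ref{thm} and the
statement in \cite{LBHS}. They are not used in the proof. Take $p=n+M$,
$\bSi=\diag(\alpha\bI_M,\bI_n)$ and $\bT=\bSi^{1/2}$. Then $\cK=[0,4]$,
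\[
\um_n(z)=\um(z)=-z^{-1}-z^{-2}+O(z^{-3}),\qquad \phi_j=\alpha+1+\frac1{\alpha-1}.
\]

\begin{example}[The original centering fails for every $M\to\infty$]
Let the entries be real Gaussian, $f(x)=x$, $M\to\infty$, $M=o(n)$ and
$\alpha=\min(M,n/M)^{1/4}$. Then $\rho\to1$ with either definition, and the asserted
mean and variance are bounded. As $\frac1{2\pi i}\oint_\cC z\,\um'/\um\,dz=-1$, the
centered statistic of \cite{LBHS} is
\[
\tr\bB-n-M\phi_1+M=(\tr\bB-\E\tr\bB)-\frac M{\alpha-1}.
\]
It tends to $-\infty$ in probability, because $\Var\tr\bB=2+2M\alpha^2/n\to2$.
\end{example}

\begin{example}[The rate $n^{1/3}$ is sharp]
Keep the same entries and $M$, and take $f(x)=x^2$ and $\alpha=n$. Moving $\cC$ to
infinity gives $M\phi_1^2+\kappa_n(f)=M(\alpha^2+2\alpha)$. Also
$p\int f\,dF^{c_n,H_n}=2n$ and
$\E\tr\bB^2=(1+\frac1n)\tr\bSi^2+\frac1n(\tr\bSi)^2$. Since
$\rho(f)\sim\sqrt{n/M}/(2\alpha^2)$, we get
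\[
\E Y_n(f)=\rho(f)\Big(1+\frac{M(M+1)\alpha^2}n\Big)\sim\frac12\sqrt{\frac{M^3}n}.
\]
The Gaussian Poincar\'e inequality gives
$\Var\tr\bB^2\le\frac{16}n\E\tr\bSi\bB^3=O(M\alpha^4/n)$, so $\Var Y_n(f)$ is bounded.
As $\rho(f)\mu(f)\to0$, the conclusion of Theorem \ref{thm} fails unless $M^3/n\to0$.
\end{example}

\begin{example}[Assumption \ref{lind} cannot be dropped]
Take $M=1$, $\alpha=n$ and $f(x)=x$. Let $x_{1k}$ be real and symmetric, with
$x_{1k}^2=1+\sqrt k$ with probability $1/(k+1)$ and $x_{1k}^2=1-1/\sqrt k$ otherwise.
Give all entries of the other rows the law of $x_{11}$. Assumptions 1--6 hold with
$\E x_{ik}^4=2$, and the asserted limit is $N(0,1)$. But
$Y_n(f)=n^{-1/2}\sum_k(x_{1k}^2-1)+o_P(1)$, and the Lindeberg sum of this array at
$\varepsilon=1/2$ tends to $3/4$. By Feller's converse theorem, $Y_n(f)$ does not
converge to $N(0,1)$.
\end{example}

\section{Technical proofs}

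\subsection{Some primary definitions and lemmas}

Let $\E_k$ denote integration over the column $\bx_k$ alone. The Efron--Stein inequality
\cite[Section 3.1]{BLM} states that $\Var\zeta\le\sum_k\E|\zeta-\zeta_k|^2$ whenever
each $\zeta_k$ is a function of the columns other than $\bx_k$. For deterministic
$\bA$ and $\bW$, direct expansion gives
\begin{equation}\label{quad}
\E(\bx_k^*\bA\bx_k-\tr\bA)(\bx_k^*\bW\bx_k-\tr\bW)
=\tr\bA\bW+\alpha_x\tr\bA^{\top}\bW+\beta_x\sum_iA_{ii}W_{ii}.
\end{equation}
In particular $\Var(\bx_k^*\bW\bx_k)\le C\|\bW\|_F^2$. The matrices $\bA_f$ and $\bGa$
are real functions of $\bT^*\bT$. By Assumptions 4 and 5 they are therefore real
symmetric unless $\alpha_x=0$, and diagonal unless $\beta_x=0$. Hence
\begin{equation}\label{quad2}
\E(\bx_k^*\bA_f\bx_k-\tr\bA_f)(\bx_k^*\bW\bx_k-\tr\bW)
=(1+\alpha_x+\beta_x)\tr\bA_f\bW ,
\end{equation}
and $\bGa$ satisfies the hypotheses of the CLT for bounded populations. We need only the
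following case of that theorem.

\begin{lemma}[{\cite[Theorem 2.1]{ZBY}}]\label{bdd}
Let Assumptions 1 and 2 hold. Let $\bGa\ge0$ have bounded norm and $F^{\bGa}\to H$, and
suppose that it is real unless $\alpha_x=0$ and diagonal unless $\beta_x=0$. If $g$ is
real on $\mathbb R$ and analytic in a strip around $\mathbb R$, then
$\tr g(\bB_0)-p\int g\,dF^{c_n,H_n}$ converges weakly to $N(\mu(g),\sigma(g,g))$.
\end{lemma}

Fix a compact neighbourhood $\cK'\subset\cO$ of $\cK$ in $\mathbb R$, and let $\Omega$
be the event that it contains the spectrum of $\bS_{22}$. Then $\mathbb P(\Omega)\to1$.
Define
\[
\psi=-\frac1{\um_n},\qquad \bG=\Big(\frac1n\bX^*\bGa\bX-z\Big)^{-1},\qquad
\bX_1=\frac{\bU_1^*\bX}{\sqrt n},\qquad \bZ=\frac{\bX_1\bG\bX_1^*}{\um_n}-\bI_M .
\]
Since $\phi_n(x)-x$ is bounded for large $|x|$, \eqref{MP} gives $|\psi(z)|\le|z|+C$. In
particular $\um_n$ has no zero outside $\cK'\cup\{0\}$. On $\Omega$, the matrix $\bZ$ is
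analytic outside this set and at infinity, with $\bZ(\infty)=\bU_1^*(\bS-\bI)\bU_1$.
Uniformly in $n$, $\psi(z)=z+O(1)$ and $\psi'(z)=1+O(|z|^{-2})$ as $z\to\infty$. Fix $r$
such that $\overline\cO\subset\{|z|<r\}$ and $|\psi'-1|\le1/2$ for $|z|\ge r$. Then
\begin{equation}\label{psi}
\psi(\phi_j)=\alpha_j,\qquad |\psi(z)-\alpha_j|\ge\tfrac12|z-\phi_j|\quad(\re z\ge r).
\end{equation}

The next lemma does not involve the sizes of the spikes.

\begin{lemma}\label{res}
Let $M^2\le n$ and $\mathcal E=\cC\cup\{|z|\ge r\}$. For every deterministic $M\times M$
matrix $\bA$,
\[
\Big\|\one_\Omega\sup_{\mathcal E}|\tr\bG-n\um_n|\Big\|_2\le C,\qquad
\Big\|\one_\Omega\sup_{\mathcal E}|\tr\bA\bZ|\Big\|_2\le\frac{C\|\bA\|_F}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
First fix $z$ with $|z|\le2r$ and $v=\im z>0$. Write $a\lesssim b$ if $a\le Cv^{-d}b$
for some constants $C,d$. Put
\[
\bR=(\bGa\bS-z)^{-1},\qquad \bP=\bS\bR=\tfrac1n\bX\bG\bX^*,\qquad
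\bQ=\bR\bGa=\bGa^{1/2}(\bB_0-z)^{-1}\bGa^{1/2}.
\]
Then $z\bR=\bGa\bP-\bI=\bQ\bS-\bI$ and $\tr\bGa\bP=n+z\tr\bG$. A subscript $k$ on a
matrix means that $\bx_k$ is replaced by $0$. Let
\[
b_k=\big(1+\tfrac1n\bx_k^*\bQ_k\bx_k\big)^{-1}=-zG_{kk},\qquad
\tilde b_k=\big(1+\tfrac1n\tr\bQ_k\big)^{-1}.
\]
Both are bounded by $|z|/v$, because $\im(z\bQ_k)\ge0$. So \eqref{quad} gives
$\E_k|b_k-\tilde b_k|^2\lesssim1/n$. The resolvent identity gives
\begin{equation}\label{rank}
\bx_k^*\bR=b_k\bx_k^*\bR_k,\qquad
\bP-\bP_k=-\frac zn\,b_k\,\bR_k(\bar z)^*\bx_k\bx_k^*\bR_k(z).
\end{equation}

Let $\bJ$ be $\bGa^{1/2}$ or $\bU_1$. Then $\E\|\bR_k\bJ\|^4\lesssim1$, at $z$ and at
$\bar z$. In the first case this follows from
$\bR_k\bGa^{1/2}=\bGa^{1/2}(\bB_{0k}-z)^{-1}$. In the second it follows from
$z\bR_k\bU_1=\bQ_k\bS_k\bU_1-\bU_1$, since $\|\bQ_k\bS_k^{1/2}\|\lesssim1$,
$\|\bS_k^{1/2}\bU_1\|^2\le1+\|\bZ(\infty)\|_F$ and $\E\|\bZ(\infty)\|_F^2\le CM^2/n$.

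For deterministic $\bA$ of matching size and $\tilde\bA=\bJ\bA\bJ^*$, we claim that
\begin{equation}\label{two}
\Var\tr\tilde\bA\bP\lesssim\frac{\|\bA\|_F^2}n,\qquad
\Big|\E\tr\tilde\bA\bP-\frac1n\sum_k\E\,b_k\tr\tilde\bA\bR_k\Big|
\lesssim\frac{\|\bA\|_F}{\sqrt n}.
\end{equation}
By \eqref{rank}, $\tr\tilde\bA(\bP-\bP_k)=-\frac znb_k\bx_k^*\bW\bx_k$ with
$\bW=\bR_k(z)\tilde\bA\bR_k(\bar z)^*$. Since $|\tr\bW|^2\le p\|\bW\|_F^2$, we have
$\E_k|b_k\bx_k^*\bW\bx_k-\tilde b_k\tr\bW|^2\lesssim\|\bW\|_F^2$, and Efron--Stein gives
the first bound. Also $\tr\tilde\bA\bP=\frac1n\sum_kb_k\bx_k^*\bR_k\tilde\bA\bx_k$. So
the difference in the second bound equals
$\frac1n\sum_k\E(b_k-\tilde b_k)(\bx_k^*\bR_k\tilde\bA\bx_k-\tr\bR_k\tilde\bA)$, and
Cauchy--Schwarz proves the claim.

Let $\hat m=\frac1n\E\tr\bG$, so that $\frac1n\sum_k\E b_k=-z\hat m$. Take $\bJ=\bU_1$.
As $\bU_1^*\bGa=0$, we have exactly $\tr\tilde\bA\bR_k=-\tr\bA/z$. Thus \eqref{two} yields
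\begin{equation}\label{iso}
\|\tr\bA(\bX_1\bG\bX_1^*-\hat m\bI)\|_2\lesssim\|\bA\|_F/\sqrt n .
\end{equation}
Now take $\bJ=\bGa^{1/2}$. The choice $\bA=\bI$ gives $\Var\tr\bG\lesssim1$. Next choose
$\bA=(\bI+\hat m\bGa)^{-1}$, whose norm is at most $|z|/v$ because $\im(z\hat m)\ge0$.
Since $\bQ-\bQ_k$ has rank at most one,
$|\tr\tilde\bA(\bR-\bR_k)|=|\tr\bA(\bQ-\bQ_k)|\lesssim1$. Also
$\Var\tr\tilde\bA\bR\lesssim1$, by $z\bR=\bGa\bP-\bI$ and \eqref{two}. The second bound
in \eqref{two} therefore becomes
\[
1\gtrsim|\E\tr\tilde\bA(\bP+z\hat m\bR)|=|\E\tr\bGa\bP-\hat m\tr\bGa\bA|
=n|\hat m|\,|z-z'|,\qquad z'=\phi_n(-1/\hat m).
\]
Jensen's inequality gives $\im\hat m\ge v(|z|+c_n\|\bGa\|)^{-2}$, so
$|z-z'|\lesssim1/n$. If $|z-z'|\le v/2$, then $\hat m=\um_n(z')$ by uniqueness in
\eqref{MP}. Otherwise we use $|\hat m-\um_n(z)|\le2/v$. In both cases
$|\hat m-\um_n(z)|\le4|z-z'|/v^2\lesssim1/n$. With \eqref{iso} and $|\psi|\le C$ we obtain
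\begin{equation}\label{off}
\|\tr\bG-n\um_n\|_2\lesssim1,\qquad \|\tr\bA\bZ\|_2\lesssim\|\bA\|_F/\sqrt n .
\end{equation}
By conjugation these bounds also hold below the real axis.

It remains to remove the factor $v^{-d}$, where we may take $d$ to be an integer. Let $u$
be analytic on a disc $|z-z_0|\le s$ with real centre. On its boundary
$|s^2-(z-z_0)^2|=2s|\im z|$. Cauchy's formula for $u(z)(s^2-(z-z_0)^2)^d$ thus gives
\[
\sup_{|z-z_0|\le s/2}|u(z)|\le C\oint_{|z-z_0|=s}|u(z)|\,|\im z|^d\,|dz| .
\]
The same inequality is immediate for a closed disc that misses the real axis. Cover
$\cC\cup\{|z|=r\}$ by finitely many discs whose doubles are of one of these two kinds
and avoid $\cK'\cup\{0\}$. Then apply Minkowski's inequality and \eqref{off}. The maximum
principle extends the result to $|z|\ge r$.
\end{proof}

Define $L_n(f)=\sum_{\lambda_j^0\in\cO}f(\lambda_j^0)-p\int_\cO f\,dF^{c_n,H_n}$. On
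$\Omega$ it equals $-\frac1{2\pi i}\oint_\cC f\,(\tr\bG-n\um_n)\,dz$, so
\begin{equation}\label{cont}
\|\one_\Omega L_n(f)\|_2\le C\sup_\cC|f| .
\end{equation}
The following lemma is the precise form of \eqref{idea}.

\begin{lemma}\label{lin}
Under the hypotheses of Theorem \ref{thm}, for each $f=f_l$,
\[
Y_n(f)=\rho(f)\big[L_n(f)+\tr\bA_f(\bS-\bI)\big]+o_P(1).
\]
\end{lemma}

\begin{proof}
We work on $\Omega$ and write $w_j=w_j(f)$. Let $\bN$ be the symmetric matrix with
entries $N_{ij}=\one_\Omega\sup_{\mathcal E}|Z_{ij}|$. Lemma \ref{res} gives
$\E N_{ij}^2\le C/n$, so $\|\bN\|_F=O_P(M/\sqrt n)$. Since
$\frac1n\bX^*\bT^*\bT\bX=\frac1n\bX^*\bGa\bX+\bX_1^*\bD_1\bX_1$, Sylvester's identity gives
\[
\frac{\det(\bB-z)}{\det(\bB_0-z)}=\det(\bI+\bD_1\bX_1\bG\bX_1^*)
=\det(\bI+\bK\bZ)\prod_{j=1}^M(1+\alpha_j\um_n),
\]
where $\bK$ is diagonal with entries $K_j=\alpha_j/(\alpha_j-\psi)$. We apply the
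argument principle to this identity, first on $\cD=\cO$ and then on a union $\cD$ of
discs around the $\phi_j$. If $\|\bK\bZ\|_F\le1/2$ on $\partial\cD$ and $g$ is analytic
near $\overline\cD$, it gives, after an integration by parts,
\begin{multline}\label{key}
\sum_{\lambda_j\in\cD}g(\lambda_j)-\sum_{\lambda_j^0\in\cD}g(\lambda_j^0)
-\sum_{j=1}^M\frac1{2\pi i}\oint_{\partial\cD}\frac{g\,\um_n'}{\um_n+1/\alpha_j}\,dz\\
=\sum_{d\ge1}\frac{(-1)^d}{2\pi i\,d}\oint_{\partial\cD}g'\tr(\bK\bZ)^d\,dz .
\end{multline}

\emph{The bulk.} On $\cC$ the function $\psi$ is bounded, so $\|\bK\|\le2$ and
\eqref{key} applies with probability tending to one. For $g=f$, the term $d=1$ is
$O_P(\sqrt{M/n})$ by Lemma \ref{res}, and the others add up to
$O(\|\bN\|_F^2)=O_P(M^2/n)$. Hence
\begin{equation}\label{bulk}
\sum_{\lambda_j\in\cO}f(\lambda_j)-p\int_\cO f\,dF^{c_n,H_n}-\kappa_n(f)=L_n(f)+o_P(1).
\end{equation}
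The choice $g=1$ counts eigenvalues. Along $\cC$, the function
$1+\alpha_j\um_n=\um_n(\alpha_j-\psi)$ has the same winding number as $\um_n$. Outside
$\cO$, the only zero of $\um_n$ is a simple one at infinity. It has no pole there if
$0\in\cO$, and one simple pole, at $0$, otherwise. So the winding number is $-1$ or $0$,
while $\bB_0$ has respectively $p$ or $p-M$ eigenvalues in $\cO$. In both cases $\bB$
has exactly $p-M$ eigenvalues in $\cO$.

\emph{The spikes.} Let $\cD$ be the union of the discs
$\Delta_j=\{|z-\phi_j|<\delta\phi_j\}$. In case (b), take $\delta$ from the hypothesis and
$g=f$. In case (a), take $\delta=\tau/\sqrt n$. On each component of $\overline\cD$ choose
one centre $\phi_j$ and put $g(z)=f'(\phi_j)z$ there. A component has diameter
$O(\delta\phi_j)$. So for fixed $\tau$, Assumption 6 gives
$\varepsilon_n:=\sup_{\overline\cD\cap\mathbb R}|f'/g'-1|\to0$. We let $\tau\to\infty$ so
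slowly that $\delta\to0$ and $\tau\varepsilon_n\to0$. In both cases, uniformly in $j$,
\begin{equation}\label{both}
\frac{M^3}{n\delta^2}\to0,\qquad \phi_j\sup_{\Delta_j}|g'|\le C|w_j|,\qquad
\phi_jg'(\phi_j)=w_j(1+o(1)).
\end{equation}

By \eqref{psi}, $|K_j|\le C/\delta$ on $\{\re z\ge r\}\setminus\Delta_j$. Since
$\|\bN\|_F=o_P(\delta)$, \eqref{key} again applies with probability tending to one. Its
left side is now $\sum_{\lambda_j\in\cD}g(\lambda_j)-\sum_jg(\phi_j)$. Using the indicator
of a component in place of $g$, we see that each component contains as many eigenvalues
as centres. So $\cD$ contains the $M$ remaining eigenvalues. In case (a) the mean value
theorem then shows that replacing $g$ by $f$ on the left side costs
$O(\varepsilon_n\delta\sum_j|w_j|)=o(\|\bA_f\|_F/\sqrt n)$.

On the right side, the residue theorem evaluates the term $d=1$ as
$\sum_ju_jZ_{jj}(\phi_j)$, where $u_j=\alpha_jg'(\phi_j)/\psi'(\phi_j)=w_j(1+o(1))$ is
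deterministic. By Cauchy's formula,
\[
\sum_ju_jZ_{jj}(\phi_j)=\tr\bA_f(\bS-\bI)+\sum_j(u_j-w_j)Z_{jj}(\infty)
+\frac1{2\pi i}\oint_{|z|=r}\sum_j\frac{u_jZ_{jj}(z)}{\phi_j-z}\,dz .
\]
The last two terms are $o_P(\|\bA_f\|_F/\sqrt n)$ by Lemma \ref{res}, because
$\min_j\phi_j\to\infty$.

For $d\ge2$, expand $\tr(\bK\bZ)^d$ into the products
$K_{j_1}Z_{j_1j_2}\cdots K_{j_d}Z_{j_dj_1}$. In $\cD$ such a product has poles only at
$\phi_{j_1},\dots,\phi_{j_d}$. We may therefore integrate it over the boundary of
$\Delta_{j_1}\cup\dots\cup\Delta_{j_d}$, on which
$\oint|g'|\,|dz|\le C\delta\sum_s|w_{j_s}|$. Using
$[\bN^d]_{jj}\le\|\bN\|^{d-2}[\bN^2]_{jj}$ and $\E[\bN^2]_{jj}\le CM/n$, we bound the sum
of these terms, with probability tending to one, by
\[
C\delta\sum_{d\ge2}\Big(\frac C\delta\Big)^d\sum_j|w_j|[\bN^d]_{jj}
\le\frac{C'}\delta\sum_j|w_j|[\bN^2]_{jj}
=O_P\Big(\frac{M^{3/2}}{\delta\sqrt n}\cdot\frac{\|\bA_f\|_F}{\sqrt n}\Big).
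\]
By \eqref{both} we conclude that
\[
\sum_{\lambda_j\in\cD}f(\lambda_j)-\sum_{j=1}^Mf(\phi_j)
=\tr\bA_f(\bS-\bI)+o_P\big(1/\rho(f)\big).
\]
Adding \eqref{bulk} proves the lemma.
\end{proof}

The last lemma shows that the two terms in Lemma \ref{lin} decouple.

\begin{lemma}\label{ind}
Fix $t_1,\dots,t_h\in\mathbb R$ and a finite sum $g(x)=\re\sum_sa_s/(x-z_s)$ with
$z_s\in\mathbb C^+$. Put $\bA=\sum_lt_l\rho(f_l)\bA_{f_l}$, $\Xi=\tr\bA(\bS-\bI)$ and
$L=\tr g(\bB_0)-p\int g\,dF^{c_n,H_n}$. Then
$\E e^{iL+i\Xi}-\E e^{iL}\,\E e^{i\Xi}\to0$.
\end{lemma}

\begin{proof}
We have $\Xi=\sum_k\xi_k$ with $\xi_k=(\bx_k^*\bA\bx_k-\tr\bA)/n$. These variables are
real, centered and independent, $\E\xi_k^2\le C/n$, and they satisfy Lindeberg's
condition by Assumption \ref{lind}. Let $\eta_k=e^{i\xi_k}-\E e^{i\xi_k}$. From
\[
e^{i\Xi}-\E e^{i\Xi}=\sum_k\eta_k\prod_{k'<k}e^{i\xi_{k'}}\prod_{k'>k}\E e^{i\xi_{k'}}
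\]
we see that it suffices to prove $\sum_k\E|\E_k(e^{iL}\eta_k)|\to0$.

Fix $k$, and use the notation of the proof of Lemma \ref{res}. Let $q$ be the vector of the
forms $(\bx_k^*\bW\bx_k-\tr\bW)/n$, where $\bW$ runs over the matrices $\bQ_k(z_s)$ and
their derivatives $\bQ_k'(z_s)$. Then $\E_kq=0$ and $\E_k|q|^2\le C/n$. Since
$\bA\bGa^{1/2}=0$, \eqref{quad2} gives $\E_k(q\xi_k)=0$. Now
\[
\tr(\bB_0-z)^{-1}=\tr(\bB_{0k}-z)^{-1}-\tfrac1nb_k\bx_k^*\bQ_k'\bx_k,\qquad
b_k=\tilde b_k-\tilde b_k^2\gamma+b_k\tilde b_k^2\gamma^2,
\]
where $\gamma=(\bx_k^*\bQ_k\bx_k-\tr\bQ_k)/n$. So, given the other columns, $L$ is an
affine function of $(q,\bar q)$ with bounded slope, up to $O(|q|^2)$. As $|e^{iL}|=1$, it
follows that
\[
e^{iL}=\ell_0+\ell(q)+O(|q|\wedge|q|^2),
\]
where the constant $\ell_0$ and the real-linear map $\ell$ are bounded and do not depend
on $\bx_k$. We have $\E_k\eta_k=0$,
$\E_k\ell(q)\eta_k=\E_k\ell(q)(e^{i\xi_k}-1-i\xi_k)$ and $|\eta_k|\le|\xi_k|+C/n$.
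Therefore, for every $\varepsilon>0$,
\begin{align*}
|\E_k(e^{iL}\eta_k)|
&\le C\,\E_k\big[|q|(|\xi_k|\wedge\xi_k^2)+(|q|\wedge|q|^2)|\xi_k|\big]+Cn^{-2}\\
&\le\frac{C\varepsilon}n
+\frac C{\sqrt n}\big(\E\xi_k^2\one\{|\xi_k|>\varepsilon\}\big)^{1/2}+Cn^{-2}.
\end{align*}
By Cauchy--Schwarz and Lindeberg's condition, the sum over $k$ is at most
$C\varepsilon+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Pass to a further subsequence on which each $\rho(f_l)$ also has a limit $\rho_l$. Fix
real $t_1,\dots,t_h$, let $f=\sum_lt_l\rho_lf_l$, and let $\bA$ and $\Xi$ be as in Lemma
\ref{ind}. By Lemma \ref{lin} and \eqref{cont},
\[
\sum_lt_lY_n(f_l)=L_n(f)+\Xi+o_P(1).
\]
By \eqref{quad2}, $\Var\Xi=(1+\alpha_x+\beta_x)\tr\bA^2/n$. This is the quadratic form
given by the first part of \eqref{cov}, so it has a limit $s^2$. Lindeberg's theorem shows
that $\Xi$ converges weakly to $N(0,s^2)$.

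For $g$ as in Lemma \ref{ind} we have $L_n(g)=L$ on $\Omega$. Hence Lemmas \ref{bdd} and
\ref{ind} give
\begin{equation}\label{final}
\E e^{iL_n(g)+i\Xi}\to\exp\big(i\mu(g)-\tfrac12\sigma(g,g)-\tfrac12s^2\big).
\end{equation}
Write $f$ as a Cauchy integral over a slightly larger copy of $\cC$, and take Riemann
sums with non-real nodes in conjugate pairs. These sums are functions $g$ of the above
form, and they converge to $f$ uniformly on $\overline\cO$. By \eqref{cont} and the
formulas for $\mu$ and $\sigma$, \eqref{final} therefore holds for $f$ too. This is the
asserted convergence of characteristic functions.

Finally, $\um_n\to\um$ uniformly on $\cC$, where $|\um|$ is bounded below. Integration by
parts gives
\[
\kappa_n(f_l)-\frac M{2\pi i}\oint_\cC f_l\frac{\um'}{\um}\,dz
=-\sum_{j=1}^M\frac1{2\pi i}\oint_\cC f_l'\,\log\frac{\um_n+1/\alpha_j}{\um}\,dz ,
\]
and \eqref{kappa} follows. \qed

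\begin{thebibliography}{99}
\bibitem{BS04} Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of
large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32 (2004), 553--605.
\bibitem{BS10} Z. D. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{BY08} Z. D. Bai and J. Yao. Central limit theorems for eigenvalues in a spiked
population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 447--474.
\bibitem{BY93} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large
dimensional sample covariance matrix. \emph{Ann. Probab.} 21 (1993), 1275--1294.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors
of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227
(2011), 494--521.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}.
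Oxford University Press, 2013.
\bibitem{CHP} T. Cai, X. Han and G. Pan. Limiting laws for divergent spiked eigenvalues
and largest non-spiked eigenvalue of sample covariance matrices. arXiv:1711.00217.
\bibitem{Cho} C. Chouard. Quantitative deterministic equivalent of sample covariance
matrices with a general dependence structure. arXiv:2211.13044.
\bibitem{Dia} S. Diaconu. On the eigenstructure of covariance matrices with divergent
spikes. arXiv:2112.07591.
\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen. A new application of random matrices:
$\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162 (2005),
711--775.
\bibitem{JB} D. Jiang and Z. D. Bai. Generalized four moment theorem and an application
to CLT for spiked eigenvalues of high-dimensional covariance matrices. \emph{Bernoulli}
27 (2021), 274--294.
\bibitem{LHY} Z. Li, F. Han and J. Yao. Asymptotic joint distribution of extreme
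eigenvalues and trace of large sample covariance matrix in a generalized spiked
population model. arXiv:1906.09639.
\bibitem{LBHS} Z. Liu, Z. D. Bai, J. Hu and H. Song. CLT for LSS of sample covariance
matrices with unbounded dispersions. arXiv:2106.10135.
\bibitem{LHBS22} Z. Liu, J. Hu, Z. D. Bai and H. Song. A CLT for the LSS of large
dimensional sample covariance matrices with unbounded dispersions. arXiv:2205.07280.
\bibitem{LHBS23} Z. Liu, J. Hu, Z. D. Bai and H. Song. A CLT for the LSS of large
dimensional sample covariance matrices with diverging spikes. \emph{Ann. Statist.} 51
(2023), 2246--2271. arXiv:2212.05896.
\bibitem{NY} J. Najim and J. Yao. Gaussian fluctuations for linear spectral statistics
of large random covariance matrices. \emph{Ann. Appl. Probab.} 26 (2016), 1837--1887.
\bibitem{PZ} G. Pan and W. Zhou. Central limit theorem for signal-to-interference ratio
of reduced rank linear receiver. \emph{Ann. Appl. Probab.} 18 (2008), 1232--1270.
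\bibitem{Shc} M. Shcherbina. Central limit theorem for linear eigenvalue statistics of
the Wigner and sample covariance random matrices. \emph{J. Math. Phys. Anal. Geom.} 7
(2011), 176--192.
\bibitem{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of
eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate
Anal.} 54 (1995), 175--192.
\bibitem{WSY} Q. Wang, J. W. Silverstein and J. Yao. A note on the CLT of the LSS for
sample covariance matrix from a spiked population model. arXiv:1304.6164.
\bibitem{Yin} Y. Yin. Spectral statistics of high dimensional sample covariance matrix
with unbounded population spectral norm. arXiv:2104.03417.
\bibitem{ZZPZ} Z. Zhang, S. Zheng, G. Pan and P. Zhong. Asymptotic independence of
spiked eigenvalues and linear spectral statistics for large sample covariance matrices.
arXiv:2009.11010.
\bibitem{ZBY} S. Zheng, Z. D. Bai and J. Yao. Substitution principle for CLT of linear
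spectral statistics of high-dimensional sample covariance matrices with applications to
hypothesis testing. \emph{Ann. Statist.} 43 (2015), 546--591. arXiv:1404.6633.
\end{thebibliography}
\end{document}
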